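\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[a4paper, total={7in, 9.5in}]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Decoupling and concentration for sparse network-valued processes with subcritical triadic closure and other local search rules}}
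\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many evolving networks, new edges are found by following existing ones. The pattern of dependence between edges is then itself random, and a single edge can influence a number of others that grows with the size of the network. We prove a decoupling inequality for this situation. A sum of random vectors, each computed by adaptively reading at most $h$ independent inputs, is dominated in convex order by a rescaled sum of independent vectors. The scale is of order $bh$, where $b$ bounds only the \emph{expected} number of summands that read any one input. We extend the inequality to lazy network-valued processes in which a renewed edge is chosen by a local search along outgoing ties, as in triadic closure and copying. Suppose that a search makes a bounded number of look-ups, with mean below one, and that chance encounters are spread over the vertices. Then the aggregated adjacency matrix, counted with multiplicities, fluctuates in every norm at most a constant times as much as a matrix with independent entries. This gives operator norm bounds whose leading term has no logarithmic factor and has the optimal dependence on the laziness. Under a lower bound on the degrees, the same holds for the Laplacian. We apply the results to community and changepoint estimation.
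\end{abstract}

\section{Introduction}
\label{sec:intro}
A network observed over time is often analysed by adding up its layers and applying a spectral method to the sum. Guarantees for such methods rest on a concentration inequality for the aggregated matrix. \citet{source} proved one for the lazy inhomogeneous Erd\H{o}s--R\'enyi (IER) process, in which each edge keeps its state with probability $\alpha$ and is otherwise resampled. They were motivated by the need for tools that handle more complex correlation structures. In their model, however, different edges never interact.

In social networks a principal source of correlation is that people meet through their contacts \citep{jackson}. We therefore study the following extension of the lazy IER process, in which a renewal may search the previous layer.

\begin{definition}[Lazy referral process]\label{def:model}
Let $n\ge2$. Each vertex $i\in[n]$ owns $m$ \emph{slots}. At each time, a slot of $i$ is empty or holds a vertex $j\ne i$, in which case it contributes the undirected edge $ij$. We write $A^{(t)}_{ij}$ for the number of slots contributing $ij$ at time $t$. The parameters are a laziness $\alpha\in[0,1)$, a bounded random variable $\xi$ with values in $\{0,1,2,\dots\}$, and a nonnegative matrix $P=(p_{ij})$, which need not be symmetric.

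At time $t\ge2$ the slots act independently, given the past. A slot $v$ of $i$ keeps its content with probability $\alpha$. Otherwise it is \emph{renewed} in three steps.
\begin{enumerate}
\item[(i)] It \emph{meets} at most one vertex, namely $j$ with probability $\pi_{v,t}(j)$. These probabilities are deterministic, and their sum over the slots of $i$ is at most $p_{ij}$.
\item[(ii)] It draws an independent copy of $\xi$ and makes that many \emph{look-ups}, one after another. In a look-up it selects a vertex that it knows: its owner, the vertex met, or the answer to an earlier look-up of this renewal. The answer is the content at time $t-1$ of a slot of the selected vertex, drawn independently and uniformly.
\item[(iii)] It becomes empty, or takes a vertex that it knows, other than $i$.
\end{enumerate}
The selections in (ii) and (iii) may be arbitrary randomized functions of $v$, $t$ and what the renewal has seen so far. At time $1$ all slots are renewed independently, without look-ups.
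\end{definition}

Here are three special cases.
\begin{itemize}
\item \emph{The lazy IER process} without loops. Take $\xi=0$ and $m=n$. For $j>i$, let the $j$-th slot of $i$ meet and take $j$ with probability $p_{ij}$.
\item \emph{Triadic closure.} With probability $\beta$, a renewal looks up a contact $k$ of its owner, looks up a contact $j$ of $k$, and takes $j$. Otherwise it takes the vertex met. Here $\E\xi=2\beta$.
\item \emph{Copying}, a form of preferential attachment \citep{kumar}. With probability $\beta$, a renewal takes a contact of the vertex met. Here $\E\xi=\beta$.
\end{itemize}

For a set $\cT$ of $T$ observation times, put
\[
A:=\sum_{t\in\cT}A^{(t)},\qquad \cL:=I-D^{-1/2}AD^{-1/2},\qquad \tau:=\min\Big\{T,\frac1{1-\alpha}\Big\},
\]
where $D$ is the diagonal matrix of row sums of $A$. Let $\bar A:=\E A$, with row sums $\bar d_i$, and define $\bar D$ and $\bar\cL$ from $\bar A$ in the same way. We write $\|\cdot\|$ for the operator norm. The following is a simplified form of our concentration result.

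\begin{theorem}\label{thm:sketch}
Consider a lazy referral process with $\E\xi<1$ and $\max p_{ij}\le d/n$, where $d\le\kappa m$. There is a constant $C$, depending only on $\kappa$ and the law of $\xi$, such that
\[
\|A-\bar A\|\le C\big(\sqrt{\tau Td}+\tau\log n\big)
\]
with probability at least $1-1/n$. If also $\min_i\bar d_i\ge Td/\kappa$ and $Td\ge C\tau\log^2n$, then
\[
\|\cL-\bar\cL\|\le C\sqrt{\frac{\tau}{Td}}
\]
with probability at least $1-1/n$.
\end{theorem}

The full results, in \S\ref{sec:main}, cover every norm. Under a stronger condition on $\xi$, they also cover matrices $P$ for which only the row and column sums are controlled.

\begin{remark}
The leading term cannot be improved. For the lazy IER process with $p_{ij}\le1/2$ and $\cT=[T]$, the variance of $A_{ij}$ is $p_{ij}(1-p_{ij})\sum_{s,t}\alpha^{|s-t|}\ge c\,\tau Tp_{ij}$. Moreover $\E\|A-\bar A\|^2$ is at least the sum of these variances along a row. Thus triadic closure at any fixed rate $\beta<1/2$ costs at most a constant factor, even when the layers have bounded expected degrees.
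\end{remark}

\begin{remark}
The condition $\E\xi<1$ cannot be relaxed to $\E\xi\le1$. With $m=1$ and $\xi=1$, a renewal can look up its own slot and keep the content. Then $A=TA^{(1)}$ for every $\alpha$.
\end{remark}

\begin{remark}\label{rem:influence}
The obstacle in the proof is that worst-case influences are unbounded. Under triadic closure, suppose that all slots of the other vertices hold the vertex $k$. Changing one slot of $k$ then changes the laws of the slots in the next layer by a total of order $(1-\alpha)\beta n$ in variation distance. So Dobrushin-type conditions on the total influence of a slot fail by a factor of order $n$. There is no fixed sparse dependency graph either, since any slot may come to depend on any other. Our argument uses only averages.
\end{remark}

\subsection{Related works}
For a single graph with independent edges, bounds without a logarithmic factor are due to \citet{feige}, \citet{lei} and \citet{bvh}. For the lazy IER process, \citet{source} obtain the rate $C(\alpha)\sqrt{Td\log n}$ when $Td\gtrsim\log^3n$. The autoregressive networks of \citet{jiang} also have independent edges. \citet{chang} allow transitivity, and develop likelihood theory for transition probabilities that stay away from zero or vanish slowly. \citet{zhao} analyse spectral clustering for linear Hawkes networks with a fixed excitation matrix, through a Gaussian approximation whose error constant depends on $n$.

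Several general matrix inequalities allow dependence. Those of \citet{kks} and \citet{adamczak} assume a bound on worst-case total influence, and carry a factor $\sqrt{\log n}$. \citet{werde} remove this factor for $\psi$-mixing Markov chains. \citet{tropp} does so for martingales whose conditional variances are controlled by a Gaussian model fixed in advance. These results concern spectral quantities, and their hypotheses do not reflect a dependence pattern that is sparse only on average. Every subgaussian vector is dominated in convex order by a multiple of a Gaussian one \citep{vh,song}, but that comparison does not see sparsity.

Scalar sums with a fixed dependency graph were treated by \citet{janson}. The closest predecessor of our Theorem~\ref{thm:forest} is the work of \citet{bil}. They prove a large deviation bound for the sum of the Boolean outputs of a decision forest, under the same kind of average-case hypothesis. We are not aware of an earlier version for general norms.

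Our proof combines several known devices. They are the swapping of two configurations on a cluster \citep{berg}, Maurey's sampling argument \citep{pisier}, a summability condition in the style of \citet{kp}, and the backward exploration of ancestors \citep{ffg}. The last step uses the theorem of \citet{park} on selector processes, with a tensor power argument like those used for subgaussian comparison \citep{vh,song}.

\subsection{Our contributions}
\begin{enumerate}
\item[(a)] We prove a convex-order decoupling inequality for decision forests of bounded depth in which each input is read by a bounded number of trees on average (Theorem~\ref{thm:forest}). Its key step counts clusters of trees through the first point at which a tree enters territory already explored.
\item[(b)] We extend the inequality to lazy referral processes that satisfy the subcriticality condition of Definition~\ref{def:profile} (Theorem~\ref{thm:decouple}). We deduce concentration of the adjacency and Laplacian matrices. For long observation periods and $\alpha\ge1/2$, we also show that a sparse lazy IER process is the worst case in every norm, up to a constant (Theorem~\ref{thm:main}).
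\item[(c)] For the same processes we give guarantees for spectral clustering and for a CUSUM changepoint estimator (\S\ref{sec:apps}). In \S\ref{sec:example} we work out a block model with triadic closure.
\end{enumerate}
The network results count edges with multiplicity, and searches follow outgoing ties only. We do not treat searches along incoming ties or degree-preserving rewiring, and we do not seek sharp constants.

\section{Main results}
\label{sec:main}
For random vectors in $\R^M$, write $X\cx Y$ if $\E f(X)\le\E f(Y)$ for every convex $f:\R^M\to\R$. For a finite measure $\nu$ with finite support in $\R^M$, define the \emph{Poisson--Laplace vector}
\[
\PL(\nu):=\sum_l \mathsf L_l\,y_l .
\]
Here $\{y_l\}$ is a Poisson process of intensity $\nu$, and the $\mathsf L_l$ are independent with density $e^{-|x|}/2$. For a number $\nu\ge0$, we let $\PL(\nu)$ be the sum of a Poisson$(\nu)$ number of the $\mathsf L_l$.

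Let $\omega=(\omega_u)_{u\in\mathcal U}$ be finitely many independent inputs, each taking finitely many values. A \emph{decision tree} reads inputs one at a time. The values read so far determine which input it reads next, when it stops, and which vector it outputs. A \emph{forest} is a finite family of decision trees that share the same inputs.

\begin{theorem}\label{thm:forest}
Consider a forest with outputs $Y_i\in\R^M$, $i\in\mathcal I$, and let $b,h\ge1$. Suppose that each tree reads at most $h$ inputs, and that
\[
\sum_{i\in\mathcal I}\P(\text{tree $i$ reads input $u$})\le b\qquad\text{for every }u\in\mathcal U.
\]
Then, with a universal constant $C$,
\[
\sum_{i\in\mathcal I}(Y_i-\E Y_i)\ \cx\ Cbh\cdot\PL\Big(\frac1{bh}\sum_{i\in\mathcal I}\mathrm{Law}(Y_i)\Big).
\]
\end{theorem}

The right side involves only the marginal laws of the summands. Moment bounds for independent sums, in any normed space, therefore pass to the forest.

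For the referral process the relevant trees have no useful depth bound, and we need a matrix that records how far a search can reach. Let $N$ be the total size of a Galton--Watson tree with offspring law $\xi$. Put $p_{\max}:=\max p_{ij}$ and
\[
H_k(i,j):=\min\big\{kp_{\max}/m,\ ((I+P/m)^k)_{ij}\big\}\quad(i\ne j),\qquad H_k(i,i):=0 .
\]

\begin{definition}[Profile]\label{def:profile}
Let $Q=(q_{ij})$ be symmetric with zero diagonal. Denote its row sums by $d_i$, their extremes by $d_{\min}$ and $d_{\max}$, and its largest entry by $q_{\max}$. For $\lambda,\rho>1$, we call $Q$ a \emph{$(\lambda,\rho)$-profile} of the process if
\[
\E\lambda^N\le\rho,\qquad q_{ij}\ge m\,\E\big[\lambda^N\big(H_N(i,j)+H_N(j,i)\big)\big],\qquad d_{\max}\le\rho m .
\]
\end{definition}

\begin{remark}\label{rem:profiles}
Let $d\le\kappa m$. In each of the following cases a profile exists, with $\lambda$, $\rho$ and $C$ depending only on $\kappa$ and the law of $\xi$.
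\begin{enumerate}
\item[(i)] Suppose that $\E\xi<1$ and $p_{\max}\le d/n$. Since $\xi$ is bounded, $N$ has an exponential moment. For $\lambda$ close to $1$ we may take $q_{ij}=2\E[N\lambda^N]\,d/n$ for all $i\ne j$.
\item[(ii)] Suppose that the row and column sums of $P$ are at most $d$, and that $\E x^N<\infty$ for some $x>1+\kappa$. The latter holds if $\xi\le k$ and $\P(\xi>0)\le(2x)^{-k}$, because then $x\,\E(2x)^\xi\le2x$. The row and column sums of $H_N$ are at most $(1+d/m)^N-1\le N(1+\kappa)^Nd/m$. So for $\lambda$ close to $1$ there is a profile with $d_{\max}\le Cd$ and $q_{\max}\le Cp_{\max}$.
\end{enumerate}
For any lazy IER process without loops, twice the mean adjacency matrix is a $(2,2)$-profile.
\end{remark}

\begin{theorem}\label{thm:decouple}
Suppose that a lazy referral process has a $(\lambda,\rho)$-profile $Q$. Then there is $C=C(\lambda,\rho)$ such that
\[
\big(A^{(t)}_{ij}-\E A^{(t)}_{ij}\big)_{i<j,\ t\in\cT}\ \cx\ C\tau\,\big(Z^{(t)}_{ij}\big)_{i<j,\ t\in\cT},
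\]
where the variables $Z^{(t)}_{ij}\sim\PL(q_{ij}/\tau)$ are independent across both edges and times.
\end{theorem}

For $\delta\in(0,1)$ we write
\[
r:=\log(3n/\delta),\qquad \Phi(d):=\sqrt{\tau T(d+q_{\max}r)}+\tau r .
\]

\begin{theorem}\label{thm:main}
Suppose that a lazy referral process has a $(\lambda,\rho)$-profile $Q$.
\begin{enumerate}
\item[(A)] There is $C_1=C_1(\lambda,\rho)$ such that $\|A-\bar A\|\le C_1\Phi(d_{\max})$ with probability at least $1-\delta$.
\item[(B)] Suppose that $\bar d_i\ge Td_i/\kappa$ for all $i$. There is $C_2=C_2(\lambda,\rho,\kappa)$ such that, if $Td_{\min}\ge C_2\tau r$, then with probability at least $1-\delta$,
\[
\|\cL-\bar\cL\|\le C_2\frac{\Phi(d_{\min})}{Td_{\min}} .
\]
\item[(C)] Suppose that $\alpha\ge1/2$, $q_{\max}\le1/2$ and $(1-\alpha)T\ge C_0\log n$, where $C_0$ is a large universal constant. Let $A^\circ$ be the sum of $T$ consecutive layers of the lazy IER process with mean matrix $Q$ and laziness $\alpha$. There is $C_3=C_3(\lambda,\rho)$ such that, for every norm $\|\cdot\|_*$ on symmetric matrices,
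\[
\E\|A-\bar A\|_*\le C_3\,\E\|A^\circ-\E A^\circ\|_* .
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:sketch} follows from (A), (B) and Remark~\ref{rem:profiles}(i), with $\delta=1/n$. The proofs are in \S\ref{sec:proofs}.

\subsection{Two applications}
\label{sec:apps}
We return to the two statistical problems considered by \citet{source}. In both, the data come from a lazy referral process with a $(\lambda,\rho)$-profile $Q$. Neither estimator needs to know $\alpha$ or the search rule.

\subsubsection{Community estimation}
Partition $[n]$ into $K$ communities, and let $\mathcal V$ be the space of vectors that are constant on each of them. Assume that $\bar A\mathcal V\subseteq\mathcal V$. This holds whenever the law of the process is invariant under permutations within communities.

For a symmetric matrix $\bar M$ that preserves $\mathcal V$, let $g(\bar M)$ be its smallest absolute eigenvalue on $\mathcal V$ minus its largest absolute eigenvalue on $\mathcal V^\perp$. Spectral clustering of a matrix applies $(1+\epsilon)$-approximate $K$-means to the rows of its $K$ leading eigenvectors, ordered by absolute eigenvalue. Let $\mathrm{ME}_{\rm Adj}$ and $\mathrm{ME}_{\rm Lap}$ be the fractions of vertices misclustered, up to relabelling, when this is done to $A$ and to $I-\cL$.

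\begin{theorem}\label{thm:comm}
If $g(\bar A)>0$, then with probability at least $1-\delta$,
\[
\mathrm{ME}_{\rm Adj}\le C(\lambda,\rho)\,(2+\epsilon)K\,\frac{\Phi(d_{\max})^2}{g(\bar A)^2}.
\]
If the hypotheses of Theorem~\ref{thm:main}(B) hold and $g(I-\bar\cL)>0$, then with probability at least $1-\delta$,
\[
\mathrm{ME}_{\rm Lap}\le C(\lambda,\rho,\kappa)\,(2+\epsilon)K\,\frac{\Phi(d_{\min})^2}{(Td_{\min})^2\,g(I-\bar\cL)^2}.
\]
\end{theorem}

\subsubsection{Changepoint estimation}
Let $\cT=[T]$. Definition~\ref{def:model} allows the meeting probabilities and the selection rules to change after a time $t_*\in[T-1]$. The mean then adjusts gradually, so we allow a transient. Fix symmetric matrices $M_1\ne M_2$. Let $M^{(t)}$ equal $M_1$ for $t\le t_*$ and $M_2$ afterwards, and put
\[
\Delta:=\|M_1-M_2\|,\qquad \Gamma:=\sum_{t\le T}\|\E A^{(t)}-M^{(t)}\|,\qquad \psi:=\frac{\min\{t_*,T-t_*\}}T .
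\]
Let $\hat t$ maximize $\|S_t\|$ over $t\in[T-1]$, where $S_t:=\sum_{s\le t}A^{(s)}-(t/T)A$.

\begin{theorem}\label{thm:cp}
Let $r':=\log(3nT^2/\delta)$ and, for a sufficiently large $C=C(\lambda,\rho)$, let
\[
w:=C\bigg\{\frac{\tau(d_{\max}+q_{\max}r')}{\psi^2\Delta^2}+\frac{\tau r'+\Gamma}{\psi\Delta}\bigg\}.
\]
If $w\le\psi T$, then $|\hat t-t_*|\le w$ with probability at least $1-\delta$.
\end{theorem}

For the piecewise lazy IER process, $\E A^{(t)}-M_2=\alpha^{t-t_*}(M_1-M_2)$ when $t>t_*$, so $\Gamma\le\tau\Delta$. With the other parameters fixed, the error bound grows only logarithmically in $T$. The bound of \citet{source} grows at least like $\sqrt T$. For optimal localization with independent layers, see \citet{wang}.

\section{A worked example}
\label{sec:example}
Split $n\ge4$ vertices into two equal communities, and fix $s\in(0,1]$. A renewal chooses its owner's community with probability $(1+s)/2$, and the other community otherwise. It meets a uniform vertex of the chosen community, other than its owner. With probability $1-\beta$ it takes this vertex. With probability $\beta$ it performs triadic closure, and falls back on the vertex met if the search returns its owner. At time $1$ every slot takes the vertex met.

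\begin{corollary}\label{cor:example}
For every $\beta<1/2$ there is $C=C(\beta)$ with the following property. If $s\ge C/n$ and $Tm\ge\tau\log^2n$, then with probability at least $1-1/n$,
\[
\mathrm{ME}_{\rm Adj}\le C(2+\epsilon)\frac{\tau}{Tms^2}.
\]
\end{corollary}

This has the order of the bound of \citet{lei} for a block model with independent edges, degree $Tm/\tau$ and contrast $s$. It holds although up to nearly half of all renewals copy the end of a two-step path, and $m$ may stay bounded as $n$ grows.

\section{Proofs}
\label{sec:proofs}
Throughout, $\gamma:=1-\alpha$, and the symbols $\eps$ with subscripts are independent uniform signs. We use three standard facts.
\begin{itemize}
\item \emph{Jensen's inequality.} We have $\E[X\mid\mathcal F]\cx X$. Also, linear maps preserve $\cx$.
\item \emph{Contraction.} For convex $f$, the quantity $\E f(\sum_k\eps_ka_ky_k)$ is convex and even in each $a_k$, and so increases with $|a_k|$. In particular, a Poisson sum of symmetric terms increases in convex order with its intensity.
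\item \emph{Thinning.} For $a\ge1$, a Poisson sum of intensity $a\nu$ is dominated in convex order by $a$ times the sum of intensity $\nu$. To see this, keep each term with probability $1/a$ and apply Jensen's inequality.
\end{itemize}

Consider a forest, and let $\omega'$ be an independent copy of $\omega$. The \emph{double run} of tree $i$ runs it on $\omega$ and then on $\omega'$, with outputs $Y_i$ and $Y_i'$. Its \emph{record} lists the indices and values read. Its \emph{footprint} $F_i\subseteq\mathcal U$ is the set of indices read in either run.

For $J\subseteq\mathcal I$, let $F_J:=\bigcup_{j\in J}F_j$, and let $\cH_J$ be the $\sigma$-field generated by the records of the trees in $J$. An atom of $\cH_J$ prescribes the values of some coordinates of $(\omega,\omega')$ with indices in $F_J$, and nothing else. Given $\cH_J$, the unread coordinates therefore keep their product law. For $S\subseteq F_J$, write $i\to_JS$ if the double run of $i$ reads an index in $F_J$, and the first such index lies in $S$.

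We need two lemmas, which are proved after the main theorems.

\begin{lemma}\label{lem:engine}
Let $\ell\ge1$, and let $c$ and $a_i$, $i\in\mathcal I$, be deterministic nonnegative functions of $S\subseteq\mathcal U$. Suppose that for all $J$, all $i\notin J$ and all $S$,
\begin{align}
\E\big[\one\{i\to_JS\}\,e^{c(F_i\setminus F_J)}\mid\cH_J\big]&\le a_i(S)\quad\text{on the event }\{S\subseteq F_J\},\label{eq:K1}\\
\sum_{j\in\mathcal I}a_j(S)&\le\ell\,c(S).\label{eq:K2}
\end{align}
Define the measure $\mu(\{y\}):=\sum_i\E[\one\{Y_i=y\}e^{c(F_i)}]$. Then, with a universal constant $C$,
\[
\sum_i(Y_i-\E Y_i)\cx C\ell\cdot\PL(\mu/\ell).
\]
\end{lemma}

\begin{lemma}\label{lem:process}
Suppose that a lazy referral process has a $(\lambda,\rho)$-profile $Q$. Then the array $(A_{ij}^{(t)})_{i<j,\,t\in\cT}$ is the sum of the outputs of a forest, each output being zero or a coordinate vector $\mathbf e_{ij,t}$. This forest satisfies \eqref{eq:K1} and \eqref{eq:K2} with $\ell=C(\lambda,\rho)\tau\ge\rho\tau$ and $\mu(\{\mathbf e_{ij,t}\})\le\rho q_{ij}$. Moreover, $\E A^{(t)}_{ij}\le q_{ij}$.
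\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
Take $c(S)=|S|/(2h)$, so that $c(F_i)\le1$. For fixed sets $S\subseteq R$, consider the event that the double run of $i$ first enters $R$ at an index of $S$. It depends only on coordinates with indices outside $R$. On an atom of $\cH_J$ with $F_J=R$, its conditional probability thus equals its unconditional probability, which is at most $\P(F_i\cap S\ne\emptyset)$. Hence \eqref{eq:K1} holds with
\[
a_i(S)=2e\sum_{u\in S}\P(\text{tree $i$ reads $u$}),
\]
and \eqref{eq:K2} holds with $\ell=4ebh$. Finally $\mu\le e\sum_i\mathrm{Law}(Y_i)$, so Lemma~\ref{lem:engine} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decouple}]
Combine Lemmas~\ref{lem:engine} and~\ref{lem:process}. The measure $\mu/\ell$ is supported on zero and the coordinate vectors. So $\PL(\mu/\ell)$ has independent coordinates, with intensities at most $\rho q_{ij}/\ell\le q_{ij}/\tau$.
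\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(A)]
Put $\nu_{ij}:=Tq_{ij}/\tau$ and $\Lambda_i:=\sum_j\nu_{ij}=Td_i/\tau$. Summing Theorem~\ref{thm:decouple} over time gives
\begin{equation}\label{eq:agg}
A-\bar A\cx C\tau Z,
\end{equation}
where $Z$ is symmetric with independent entries $Z_{ij}\sim\PL(\nu_{ij})$ above the diagonal.

A Laplace variable has the law of $\sqrt{2E}\,g$, with $E$ standard exponential and $g$ an independent standard normal. We may therefore write $Z_{ij}=\sqrt{2V_{ij}}\,g_{ij}$, where $V_{ij}$ is a sum of Poisson$(\nu_{ij})$ many standard exponentials. For $V_i:=\sum_jV_{ij}$ we have $\E e^{V_i/2}=e^{\Lambda_i}$, so $\P(V_i>2\Lambda_i+2x)\le e^{-x}$. The same argument applies to $V_{ij}$. Hence
\begin{equation}\label{eq:V}
\|V_i\|_{L^r}\le2\Lambda_i+2r,\qquad \|V_{ij}\|_{L^r}\le2\nu_{ij}+2r .
\end{equation}
Since $r\ge\log n$, taking a maximum over at most $n^2$ variables multiplies an $L^r$ bound by at most $e^2$.

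Let $X$ be a symmetric $n\times n$ matrix with independent $N(0,b_{ij}^2)$ entries on and above the diagonal. Theorem~1.1 of \citet{bvh} gives $\E\|X\|\le C(\max_i(\sum_jb_{ij}^2)^{1/2}+\max|b_{ij}|\sqrt{\log n})$. By Gaussian concentration,
\begin{equation}\label{eq:bvh}
(\E\|X\|^r)^{1/r}\le C\Big(\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+\sqrt r\,\max_{i,j}|b_{ij}|\Big).
\end{equation}
Apply this conditionally on $V$ and use \eqref{eq:V}. We obtain
\[
(\E\|Z\|^r)^{1/r}\le C\big(\sqrt{\Lambda_{\max}}+\sqrt{r\nu_{\max}}+r\big)\le C'\Phi(d_{\max})/\tau .
\]
The function $\|\cdot\|^r$ is convex, so \eqref{eq:agg} transfers this bound to $A-\bar A$. By Markov's inequality, a random variable exceeds $e$ times its $L^r$ norm with probability at most $e^{-r}\le\delta/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(B)]
Constants may now depend on $\kappa$. For a symmetric matrix $X$, put $\zeta_i:=\sum_jX_{ij}/\bar d_i$, and define three seminorms of $X$:
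\[
N_1:=\|\bar D^{-1/2}X\bar D^{-1/2}\|,\qquad N_2:=\max_i|\zeta_i|,\qquad N_3:=\max_j\Big(\sum_i\frac{\bar A_{ij}}{\bar d_j}\zeta_i^2\Big)^{1/2}.
\]
Let $\bar M:=I-\bar\cL$. The Cauchy--Schwarz inequality gives $(\bar Mx)_i^2\le\sum_j\bar A_{ij}x_j^2/\bar d_j$, and hence $\|\mathrm{diag}(\zeta)\bar M\|\le N_3$.

Take $X=A-\bar A$ and suppose that $N_2\le1/2$. Then $W:=\mathrm{diag}((1+\zeta_i)^{-1/2})$ satisfies $\|W\|^2\le2$ and $|W_{ii}-1|\le|\zeta_i|$. Since $I-\cL=W(\bar M+\bar D^{-1/2}X\bar D^{-1/2})W$, it follows that
\begin{equation}\label{eq:lap}
\|\cL-\bar\cL\|\le2N_1+(1+\sqrt2)N_3 .
\end{equation}

By \eqref{eq:agg}, it suffices to bound the $L^r$ norms of the three seminorms at $X=\tau Z$. We have $\bar d_i\ge\tau\Lambda_i/\kappa$ and $\Lambda_{\min}\ge C_2r\ge r$. By \eqref{eq:V}, the variable $U:=\max_iV_i/\Lambda_i$ has $\|U\|_{L^r}\le C$. Given $V$, the matrix in $N_1$ has row variances at most $CU/\Lambda_{\min}$, and entry variances at most $CV_{ij}/\Lambda_{\min}^2$. So \eqref{eq:bvh} gives
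\[
\|N_1\|_{L^r}\le C\big(\sqrt{\Lambda_{\min}}+\sqrt{r\nu_{\max}}+r\big)/\Lambda_{\min}.
\]
Given $V$, the vector $\zeta$ is centred Gaussian, with
\[
\mathrm{Var}\Big(\sum_ix_i\zeta_i\Bigm|V\Big)=2\tau^2\sum_{i<j}V_{ij}\Big(\frac{x_i}{\bar d_i}+\frac{x_j}{\bar d_j}\Big)^2\le\frac{4\kappa^2U}{\Lambda_{\min}}\sum_ix_i^2 .
\]
The weights $\bar A_{ij}/\bar d_j$ sum to one over $i$. By Lemma~\ref{lem:process}, each is at most $\kappa\nu_{\max}/\Lambda_{\min}$. Gaussian concentration therefore gives
\[
\|N_2\|_{L^r}\le C\sqrt{\frac r{\Lambda_{\min}}},\qquad \|N_3\|_{L^r}\le\frac C{\sqrt{\Lambda_{\min}}}\bigg(1+\sqrt{\frac{r\nu_{\max}}{\Lambda_{\min}}}\bigg).
\]
Apply Markov's inequality to each seminorm of $A-\bar A$. If $C_2$ is large, the resulting bound on $N_2$ is at most $1/2$, and \eqref{eq:lap} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(C)]
We may assume that $\gamma T\ge8$, so $\tau=1/\gamma$. Put $k:=2\lfloor\gamma T/4\rfloor\in[\gamma T/4,\gamma T/2]$. Independently for each edge $e$, take geometric variables $G_1,G_2,\dots\ge1$ of mean $1/\gamma$, Bernoulli$(q_e)$ variables $I_l$ and $I_l'$, and a Poisson$(kq_e/2)$ variable $n_e$, all independent. Define
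\[
W_e:=\sum_{l\le n_e}\eps_lG_l,\qquad W_e':=\sum_{l\le k}G_l(I_l-I_l'),\qquad W_e'':=\sum_{l\ge1}\tilde G_l(I_l-I_l').
\]
Here $\tilde G_l$ is the length of the part of the $l$-th interval that lies in $[T]$, when intervals of lengths $G_1,G_2,\dots$ are laid end to end. The matrix $W''$ is a difference of two copies of $A^\circ$, so $\E\|W''\|_*\le2\E\|A^\circ-\E A^\circ\|_*$.

We can realize $G_l$ as $\lceil E/\log(1/\alpha)\rceil$, which is at least $E/(2\gamma)$ because $\alpha\ge1/2$. Thinning and contraction then give $\tau Z\cx16W$. By \eqref{eq:agg}, it remains to compare $W$ with $W''$.

The number of nonzero terms of $W'_e$ stochastically dominates a Binomial$(k,q_e)$ variable. That variable dominates the value at time one of a birth process with rate $(k-j)q_e$ in state $j$, and so dominates $\min\{n_e,k/2\}$. Thus $W$, with each sum cut off after $k/2$ terms, is dominated in convex order by $W'$. The cut changes $W_e$ in $L^1$ by at most
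\[
\gamma^{-1}\E(n_e-k/2)_+\le\gamma^{-1}kq_e\,\P(n_e\ge k/2)\le C\gamma^{-1}q_ee^{-c\gamma T}.
\]
Next, replacing $G_l$ by $\tilde G_l$ in $W'$ yields a matrix dominated in convex order by $W''$. This replacement changes $W'_e$ in $L^1$ by at most
\[
2q_e\,\E(G_1+\dots+G_k-T)_+=2q_e\sum_{u\ge T}\P(\mathrm{Bin}(u,\gamma)<k)\le C\gamma^{-1}q_ee^{-\gamma T/8}.
\]
Writing $E_e$ for the adjacency matrix of the single edge $e$, we conclude that
\[
\E\|W\|_*\le\E\|W''\|_*+Ce^{-c\gamma T}\sum_e\gamma^{-1}q_e\|E_e\|_* .
\]
For each $e$, Jensen's inequality gives $\E\|W\|_*\ge\|E_e\|_*\E|W_e|\ge\|E_e\|_*\,q_e/(2\gamma)$. The last term is therefore at most $Cn^2e^{-c\gamma T}\E\|W\|_*$. This is at most $\frac12\E\|W\|_*$ when $C_0$ is large.
\end{proof}

The proof of Lemma~\ref{lem:engine} uses the following theorem of \citet{park}. Let $\cP$ be a finite set and $p\in(0,1)$, and let $\cP_p$ contain each element independently with probability $p$. Let $\phi(S)$ be the supremum of $\sum_{x\in S}t_x$ over a bounded family of nonnegative vectors $t$, and suppose that $\E\phi(\cP_p)>0$. Then there is a family $\mathcal G$ of subsets of $\cP$ such that
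\begin{equation}\label{eq:pp}
\sum_{G\in\mathcal G}p^{|G|}\le\frac12,\quad\text{and every $S$ with $\phi(S)\ge L\,\E\phi(\cP_p)$ contains a member of $\mathcal G$}.
\end{equation}
Here $L$ is a universal constant. We use it in the following form.

\begin{lemma}\label{lem:spread}
Let $\cX$ be a random subset of a finite set $\cP$, with $\P(G\subseteq\cX)\le\prod_{x\in G}w_x$ for all $G\subseteq\cP$, where $w_x>0$. Let $y_x\in\R^M$, and let $n_x\sim\mathrm{Poisson}(w_x)$ be independent. With signs independent of everything else,
\[
\sum_{x\in\cX}\eps_xy_x\ \cx\ 8L\sum_{x\in\cP}\sum_{l\le n_x}\eps_{x,l}\,y_x .
\]
\end{lemma}

\begin{proof}
Fix $0<p\le\min\{1/2,\min_xw_x\}$. Replace each $x$ by $\lceil w_x/p\rceil$ copies, and put a uniformly chosen copy into $\cX$ in place of $x$. Keeping the names $\cP$ and $\cX$, we now have $\P(G\subseteq\cX)\le p^{|G|}$. The number of copies of $x$ in $\cP_p$ is stochastically smaller than Poisson$(4w_x)$. By contraction and thinning, it suffices to prove that $\sum_{\cX}\eps_xy_x\cx2L\sum_{\cP_p}\eps_xy_x$.

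Let $f$ be convex. Both sums are centred, so after subtracting an affine function we may assume that $f\ge0=f(0)$. For $a\in\R^{\cP}$ put $\bar f(a):=\E f(\sum_x\eps_xa_xy_x)$, and fix $\theta>\E\bar f(2L\one_{\cP_p})$. On $k$ disjoint copies of $\cP$, define
\[
\phi(a^1,\dots,a^k):=\inf\Big\{s>0:\ \sum_{l\le k}\bar f(a^l/s)\le k\theta\Big\}.
\]
This is a seminorm that is invariant under sign changes of the coordinates. On nonnegative vectors it is thus a supremum of linear forms with nonnegative coefficients.

Since $\bar f(a/s)\le\bar f(a)/s$ for $s\ge1$, we have $\phi(a)\le1+\sum_l\bar f(a^l)/(k\theta)$. At the indicator of a $p$-random set, this gives $2L\,\E\phi\le2$. By \eqref{eq:pp}, every set whose indicator has $\phi\ge1$ contains a member of a family $\mathcal G$ with $\sum_Gp^{|G|}\le1/2$. (If $\E\phi=0$, there is no such set.)

Place independent copies $\cX^1,\dots,\cX^k$ of $\cX$ in the $k$ copies of $\cP$. Their union contains a member of $\mathcal G$ with probability at most $1/2$. So $k^{-1}\sum_l\bar f(\one_{\cX^l})\le\theta$ with probability at least $1/2$. Letting $k\to\infty$, the law of large numbers gives $\E\bar f(\one_\cX)\le\theta$. As $\theta$ was arbitrary, the claim follows.
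\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:engine}]
Put $z:=1/\ell$ and $\eta:=z/e$. Call two trees \emph{adjacent} if their footprints intersect.

\smallskip\noindent\textbf{Step 1: counting connected sets.} We show that for each $i$,
\begin{equation}\label{eq:count}
\sum_{J\ni i}z^{|J|-1}\,\P(J\text{ is connected}\mid\cH_{\{i\}})\le e^{c(F_i)} .
\end{equation}
Fix a nonempty $J$, an atom of $\cH_J$, and a set $\cA$ of pairs $(j,S)$ with $j\notin J$ and $S\subseteq F_J$. Call $J'\subseteq\mathcal I\setminus J$ \emph{admissible for $(J,\cA)$} if two conditions hold:
\begin{itemize}
\item $J\cup J'$ is connected;
\item every $j\in J'$ whose footprint meets $F_J$ satisfies $j\to_JS$ for some $(j,S)\in\cA$.
\end{itemize}
We claim that
\begin{equation}\label{eq:claim}
\E\Big[\sum_{J'\text{ admissible}}z^{|J'|}\Bigm|\cH_J\Big]\le\prod_{(j,S)\in\cA}(1+za_j(S)).
\end{equation}
We use induction on $(|\mathcal I\setminus J|,|\cA|)$ in lexicographic order. If $\cA$ is empty, only $J'=\emptyset$ can be admissible, and the claim holds. Otherwise, choose $(j,S)\in\cA$, and let $\Pi$ be the product in \eqref{eq:claim} over the remaining pairs.

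An admissible $J'$ remains admissible for $(J,\cA\setminus\{(j,S)\})$, unless $j\in J'$ and $j\to_JS$. By induction, the sets that remain admissible contribute at most $\Pi$.

Suppose now that $j\in J'$ and $j\to_JS$. Put $J^+:=J\cup\{j\}$ and
\[
\cA^+:=\{(k,S')\in\cA:k\ne j\}\cup\{(k,F_j\setminus F_J):k\notin J^+\}.
\]
The first entry of a tree into $F_{J^+}$ either lies in $F_j\setminus F_J$, or is also its first entry into $F_J$. Hence $J'\setminus\{j\}$ is admissible for $(J^+,\cA^+)$. By \eqref{eq:K2}, the product over $\cA^+$ is at most $\Pi e^{c(F_j\setminus F_J)}$. Condition on $\cH_{J^+}$, apply the induction hypothesis, and then use \eqref{eq:K1}. These sets contribute at most
\[
z\,\Pi\;\E\big[\one\{j\to_JS\}e^{c(F_j\setminus F_J)}\mid\cH_J\big]\le\Pi\,za_j(S).
\]
Adding the two contributions proves \eqref{eq:claim}. The choice $J=\{i\}$ and $\cA=\{(j,F_i):j\ne i\}$, together with \eqref{eq:K2}, gives \eqref{eq:count}.

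\smallskip\noindent\textbf{Step 2: independent signs.} Retain each tree independently with probability $\eta$. Call the connected components of the retained set \emph{clusters}. Conditioning on $\omega$ shows that
\[
\sum_i(Y_i-\E Y_i)\cx\eta^{-1}\sum_{\text{clusters }J}W_J,\qquad W_J:=\sum_{i\in J}(Y_i-Y_i').
\]
Condition on the clusters and their footprints $F_J$, which are disjoint. For one cluster $J$, exchange $\omega_u$ and $\omega_u'$ for all $u\in F_J$. This exchanges the two runs of every tree in $J$, and leaves the runs of all other retained trees unchanged. It therefore preserves both the product measure and the conditioning event, and changes the sign of $W_J$ alone. Consequently, $\sum_JW_J$ has the law of $\sum_J\eps_JW_J$.

The latter is the average of $2\sum_J\eps_J\sum_{i\in J}Y_i$ and $-2\sum_J\eps_J\sum_{i\in J}Y_i'$, which have the same law. It is thus dominated in convex order by the first of them. Finally, choose independently a uniform \emph{root} $i_J$ in each cluster. Jensen's inequality gives
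\begin{equation}\label{eq:roots}
\sum_i(Y_i-\E Y_i)\cx\frac2\eta\sum_{\text{clusters }J}\eps_J|J|\,Y_{i_J}.
\end{equation}

\smallskip\noindent\textbf{Step 3: independent clusters.} A \emph{pattern} $x$ consists of a set $J_x\subseteq\mathcal I$, a root in $J_x$, and records for the trees of $J_x$. We require that these records have positive joint probability and make $J_x$ connected. Let $w_x$ be $\eta^{|J_x|}$ times that probability, and let $y_x$ be the output of the root in its first run.

Let $\cX$ be the set of patterns formed by the rooted clusters. Distinct patterns can belong to $\cX$ together only if they have disjoint sets of trees and disjoint footprints. In that case their retention variables and records are independent. So $\P(G\subseteq\cX)\le\prod_{x\in G}w_x$ for all $G$. By Lemma~\ref{lem:spread}, the sum over clusters in \eqref{eq:roots} is dominated by
\begin{equation}\label{eq:pois}
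8L\sum_x\sum_{l\le n_x}\eps_{x,l}\,|J_x|\,y_x .
\end{equation}
For any $y$ and any $s>0$, inequality \eqref{eq:count} gives
\[
\sum_{x:\ y_x=y,\ |J_x|\ge s}w_x\le e^{-s}\sum_i\sum_{J\ni i}z^{|J|}\,\P(J\text{ is connected},\,Y_i=y)\le e^{-s}\mu(\{y\})/\ell .
\]
The sizes $|J_x|$ that multiply a given $y$ in \eqref{eq:pois} form a Poisson process on $(0,\infty)$, independently over $y$. Its tail intensity is at most that of the process with density $e^{-s}\mu(\{y\})/\ell$. Couple the two by inverting their tail functions, so that the $l$-th largest point of the first is at most the $l$-th largest point of the second. By contraction, \eqref{eq:pois} is dominated by $8L\cdot\PL(\mu/\ell)$. The lemma follows, with $C=16eL$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:process}]
\textbf{Step 1: the forest.} There is one input for each slot $v$ and each time $t\le\max\cT$. It consists of a renewal bit of mean $\gamma$, a copy of $\xi$, and a \emph{seed}. The seed is a list of independent uniform variables, used for the meeting, for the slot drawn in each look-up, and for the selections. These inputs are i.i.d. Only finitely many thresholds of the uniform variables matter, so we may take the inputs to be finitely valued. At time $1$ the bit is treated as $1$, and $\xi$ as $0$.

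The call $\mathrm{Read}(v,t)$ scans the inputs $(v,t),(v,t-1),\dots$ until it finds a renewal, at time $s$ say. It then simulates that renewal, answering a look-up of a slot $v'$ by calling $\mathrm{Read}(v',s-1)$. It returns the content of $v$ at time $t$. For $t\in\cT$, tree $(v,t)$ performs $\mathrm{Read}(v,t)$. It outputs $\mathbf e_{ij,t}$ if the slot contributes the edge $ij$, and zero if the slot is empty.

We use the following observation. \emph{Once a scan reaches an input that has been read before, by this tree or an earlier one, its call reads no further new input.} Indeed, a call scans strictly earlier times than the calls above it in the recursion. So the input was read by a call that has been completed, and from that input on the two calls proceed identically. We say that the present call is then \emph{cut short}, and we ignore the rest of it.

\smallskip\noindent\textbf{Step 2: a coupling.} Take a Galton--Watson tree with offspring law $\xi$ and size $N$. Give each node $x$ an independent geometric variable $G_x\ge1$ of mean $1/\gamma$, and an independent seed. The \emph{skeleton} is this tree together with the $G_x$.

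Given any earlier records, we generate a run from time $t$ by assigning its calls to nodes, starting at the root. The call at $x$ receives the renewal bits $0,\dots,0,1$, where the $1$ is in position $G_x$. Its renewal uses the seed and the number of children of $x$, and its look-ups are assigned to those children. If the scan reaches time $1$, it uses the seed there and the children are discarded. If the call is cut short, its remaining variables and its children are discarded. Components of inputs that are not used are filled in independently.

Every new input receives fresh randomness with the correct law, so this produces the correct conditional law of the run. The call at $x$, if it occurs, starts at time $t-\sigma_x$, where $\sigma_x$ is the sum of the $G$'s over the strict ancestors of $x$. It scans at most $G_x$ inputs. The run generated in this way with no earlier records is called the \emph{free run}.

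Put $B:=\sum_x(1+\gamma G_x)$. The variable $\gamma G_x$ is stochastically smaller than one plus a standard exponential. Choose $\vartheta=\vartheta(\lambda)\in(0,1/4]$ such that $e^{4\vartheta}/(1-2\vartheta)\le\lambda$. Then
\begin{equation}\label{eq:B}
\E[e^{2\vartheta B}\mid N]\le\lambda^N .
\end{equation}
A \emph{segment} is a set $\{v\}\times\mathcal J$ with $\mathcal J$ a time interval. Define
\[
c(S):=\vartheta\min\sum_l(1+\gamma|\mathcal J_l|),
\]
where the minimum is over all covers of $S$ by segments $\{v_l\}\times\mathcal J_l$.

Given $\cH_J$, generate the double run of tree $i$ from two independent copies of this construction. Then $c(F_i\setminus F_J)\le\vartheta(B+B')$. Until its first entry into $F_J$, the double run agrees with the two free runs. So $i\to_JS$ implies that one of the free runs reads an index in $S$. Since $\E e^{\vartheta B}\le\rho$, condition \eqref{eq:K1} holds with
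\[
a_i(S):=2\rho\,\E\big[\one\{\text{the free run of $i$ reads an index in }S\}\,e^{\vartheta B}\big].
\]

\smallskip\noindent\textbf{Step 3: where a free run goes.} Condition on the skeleton. Start a free run at time $t$ from a uniformly chosen slot of a vertex $a$, and list the nodes in depth-first order. Let $\mathcal K_l$ consist of $a$ and the vertices met in the calls at the first $l$ nodes. Every nonempty answer is a vertex that has been met earlier in the run. So the slot read by the $l$-th call belongs to some vertex $k\in\mathcal K_{l-1}$.

Given $k$ and all randomness used previously, that slot is uniform among the slots of $k$. Unless the call is cut short, its renewal time is determined by $t$ and the skeleton. The call therefore meets $j$ with conditional probability at most $p_{kj}/m$. Hence $f_l(j):=\P(j\in\mathcal K_l\mid\text{skeleton})$ satisfies
\[
f_l(j)\le f_{l-1}(j)+\min\Big\{\frac{p_{\max}}m,\ \sum_kf_{l-1}(k)\frac{p_{kj}}m\Big\},\qquad f_0(j)=\one\{j=a\}.
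\]
It follows that $f_N(j)\le H_N(a,j)$ for $j\ne a$.

The content returned by the run, if nonempty, lies in $\mathcal K_N$. Sum over the slots of $a$ and of $j$, and use \eqref{eq:B} and Definition~\ref{def:profile}. This gives $\E A_{aj}^{(t)}\le q_{aj}$ and $\mu(\{\mathbf e_{aj,t}\})\le\rho q_{aj}$.

It remains to check \eqref{eq:K2}. Fix a segment $\{v\}\times\mathcal J$, with $v$ owned by $k$. Given the skeleton, the call at $x$ reads slot $v$ with probability at most $f_N(k)/m$. For a fixed starting time, the sum of these probabilities over all starting slots is at most $1+\sum_aH_N(a,k)$. The scan of this call can overlap $\mathcal J$ for at most
\[
\min\{T,|\mathcal J|+G_x\}\le\tau(1+\gamma|\mathcal J|)(1+\gamma G_x)
\]
starting times in $\cT$. Summing over $x$, we get
\begin{align*}
\sum_ia_i(\{v\}\times\mathcal J)&\le2\rho\tau(1+\gamma|\mathcal J|)\,\E\Big[Be^{\vartheta B}\Big(1+\sum_aH_N(a,k)\Big)\Big]\\
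&\le\frac{2\rho\tau}\vartheta(1+\gamma|\mathcal J|)\Big(\rho+\frac{d_k}m\Big)\le\frac{4\rho^2\tau}\vartheta(1+\gamma|\mathcal J|).
\end{align*}
Here we used $Be^{\vartheta B}\le e^{2\vartheta B}/\vartheta$ and \eqref{eq:B}. Each $a_i$ is monotone and subadditive, so \eqref{eq:K2} holds with $\ell=4\rho^2\tau/\vartheta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
Let $(M,\bar M)$ be $(A,\bar A)$ or $(I-\cL,I-\bar\cL)$. The degrees $\bar d_i$ are constant on communities, so $\bar M$ preserves $\mathcal V$ in both cases. Put $g:=g(\bar M)$. We may assume that $\|M-\bar M\|\le g/2$, since otherwise \eqref{eq:me} below is trivial.

By Weyl's inequality, the $K$ leading eigenvalues of $M$ are at distance at least $g/2$ from the spectrum of $\bar M$ on $\mathcal V^\perp$. So each leading unit eigenvector has a component in $\mathcal V^\perp$ of length at most $2\|M-\bar M\|/g$. Hence the matrix $\hat U$ of these eigenvectors satisfies $\|\hat U-U\|_F^2\le8K\|M-\bar M\|^2/g^2$, for some $U$ whose columns are an orthonormal basis of $\mathcal V$.

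Lemma~5.3 of \citet{lei} bounds the misclustered fraction by $C(2+\epsilon)\|\hat U-U\|_F^2$ for any such $U$. This fraction is therefore at most
\begin{equation}\label{eq:me}
C(2+\epsilon)K\|M-\bar M\|^2/g^2 .
\end{equation}
Now apply parts (A) and (B) of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cp}]
For an interval $\mathcal J\subseteq[T]$, put $R_{\mathcal J}:=\sum_{t\in\mathcal J}(A^{(t)}-M^{(t)})$. Apply Theorem~\ref{thm:main}(A) to every interval, with $\delta/T^2$ in place of $\delta$. With probability at least $1-\delta$, all intervals satisfy
\[
\|R_{\mathcal J}\|\le C_1\sqrt{\tau|\mathcal J|(d_{\max}+q_{\max}r')}+C_1\tau r'+\Gamma\le\frac{\psi\Delta}8(|\mathcal J|+w).
\]
The second step is the arithmetic--geometric mean inequality. We work on this event. We have
\[
S_{t_*}=\frac{t_*(T-t_*)}T(M_1-M_2)+\frac{T-t_*}TR_{[1,t_*]}-\frac{t_*}TR_{(t_*,T]}.
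\]
Since $w\le\psi T$, this gives $\|S_{t_*}\|\ge t_*(T-t_*)\Delta/(2T)\ge t_*\psi\Delta/2$. For $t=t_*-u<t_*$,
\[
S_t=\Big(1-\frac u{t_*}\Big)S_{t_*}+\frac u{t_*}R_{[1,t_*]}-R_{(t,t_*]},
\]
and therefore
\[
\|S_t\|\le\|S_{t_*}\|-\frac{u\psi\Delta}2+\frac{\psi\Delta}8(3u+w)=\|S_{t_*}\|-\frac{\psi\Delta}8(u-w).
\]
So no $t<t_*-w$ is a maximizer. Reversing the order of the layers treats $t>t_*+w$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:example}]
Here $p_{\max}\le4m/n$ and $\E\xi=2\beta<1$, so Remark~\ref{rem:profiles}(i) applies. With $\delta=1/n$, the hypothesis $Tm\ge\tau\log^2n$ gives $\Phi(d_{\max})\le C\sqrt{\tau Tm}$. By Theorem~\ref{thm:comm}, it suffices to show that $g(\bar A)\ge mTs/2$.

Let $\chi_i=\pm1$ be the community labels. Let $u_t$ be the expected product of the labels of a slot's owner and its content at time $t$. By symmetry, $\bar A$ has eigenvalue $2mT$ on the constant vector, and eigenvalue $2m\sum_{t\in\cT}u_t$ on $\chi$. On $\mathcal V^\perp$ its only eigenvalue is minus its common within-community entry, which has modulus at most $8mT/n$.

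To estimate $u_t$, consider a free run from a slot of $a$. Attach to each node the sign, of mean $s$, that says whether its meeting stays in the owner's community. Except with probability at most $4\E N^2/n$, all vertices met are distinct from each other and from $a$.

On that event, induction along the run shows that no call is cut short, and that each call returns the vertex met at its last leaf. Indeed, a first child has the same owner as its parent, while a second child is owned by the vertex met at the preceding leaf. Calls with the same owner therefore lie on one ancestral line, and scan disjoint times.

The product of the two labels is then the product of the signs at the leaves of the skeleton, truncated at time $1$. If there are $k$ leaves, this product has conditional mean $s^k\ge0$. Also, $k=1$ with probability at least $1-\beta$. Hence $u_t\ge s/2-C/n$, and $g(\bar A)\ge mT(s-C'/n)\ge mTs/2$ once $s\ge2C'/n$.
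\end{proof}

\end{document}
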